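# Worst-case order of the converse Lyapunov condition for reaction-diffusion-ODE systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reaction-diffusion equation coupled with an ODE is unstable if its converse Lyapunov functional is not positive on the span of the ODE state and $n$ test functions. This paper asks how large $n$ must be for this condition to miss no instability. The length and the diffusion coefficient are normalized to one, and $\lambda$ is the reaction coefficient. The ODE has arbitrary dimension, a state matrix of norm at most $M\ge 2|\lambda|$, and a coupling gain at most $\kappa$. Let $K$ be the number of diffusion modes with decay rate below $M$. We prove that, whenever the functional exists, stability is decided by $K$ sine functions plus an explicit number that depends only on $\kappa$. Conversely, for an output at the far end of the domain and $\lambda<\pi^2$, every family of fewer than $K$ functions misses an unstable system of the class. In that case the optimal order is $K$ or $K+1$ as soon as $\kappa\le 1/160$. For larger $\lambda$, the lower bound holds up to an additive constant, provided that some controller of gain below $\kappa$ is stabilizing.

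## I. Introduction

A diffusion process driven at its boundary by a finite-dimensional controller is described by a partial differential equation (PDE) coupled with an ordinary differential equation (ODE). The stability of such a loop is an infinite-dimensional property, whereas a numerical test handles finitely many functions. It is therefore useful to know how many functions are needed, and whether a better choice of functions could reduce that number.

Sufficient stability conditions for these loops have been derived from Legendre projections [1], modal decompositions [2] and polynomial kernels [3]. Bajodek, Lhachemi and Valmorbida [4] introduced sufficient conditions of *instability* and conjectured that they are also necessary. Their converse Lyapunov condition [4, Corollary 2] restricts the solution of the operator Lyapunov equation [5] to the ODE state and $n$ test functions. It concludes instability if the resulting matrix is not positive definite. No order is given there at which positivity would imply stability.

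For time-delay systems, such orders are known [6], [7], and further approximation schemes and test functions have since been studied [8], [9]. The arguments in [6], [7] use the fact that the functional is negative on an unstable eigenfunction [10], and then approximate this eigenfunction. The resulting order depends on the size of the functional, which can be arbitrarily large on a bounded set of parameters. For reaction-diffusion-ODE systems, we know of no published bound on the order in either direction.

This paper gives both bounds, for ODEs of arbitrary dimension with $|A|\le M$ and $|B||C|\le\kappa$.

- For $M\ge2|\lambda|$, about $\frac1\pi\sqrt{M+\lambda}$ sine functions suffice, with an excess that depends only on $\kappa$. The order depends neither on the functional nor on the dimension of the ODE.
- For the boundary output used in the converse condition of [4], no family of functions saves more than an additive constant. This holds if $\lambda<\pi^2$, or if some controller with $|B||C|<\kappa$ is stabilizing. For $\lambda<\pi^2$ and small $\kappa$, the two bounds differ by at most one.

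For the upper bound, we add to the unstable eigenfunction a rapidly decaying solution that cancels its high modes exactly. This solution comes from a weighted $L^2$ fixed point in a spectral gap, an idea from the theory of inertial manifolds [11]. For the lower bound, we use the transient growth of a Jordan chain [12] to give a very large weight to every slow stable mode.

Section II states the problem. Section III constructs the rapidly decaying solutions, and Section IV proves the two bounds. Section V treats two examples.

*Notation:* The Euclidean norm and the induced matrix norm are written $|\cdot|$. The norm and scalar product of $L^2(0,1)$ and of $\mathcal H=\mathbb R^{n_x}\times L^2(0,1)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Spaces are complexified when needed, and Hermitian forms are linear in their first argument. For a form $\mathcal V$, we write $\mathcal V(\xi)=\mathcal V(\xi,\xi)$. For a function $g$ of time, $\|g\|_r^2=\int_0^\infty e^{2rt}\|g(t)\|^2\,\mathrm dt$.

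## II. Problem statement

### A. The interconnected system

We consider the system of [4],

$$
\begin{cases}
\dot x(t)=Ax(t)+B\,\partial_\theta z(t,\theta_o),\\
\partial_tz(t,\theta)=(\partial_{\theta\theta}+\lambda)z(t,\theta),\quad\theta\in(0,1),\\
z(t,0)=Cx(t),\quad z(t,1)=0,
\end{cases}\tag{1}
$$

with $A\in\mathbb R^{n_x\times n_x}$, $B,C^\top\in\mathbb R^{n_x}$, $\lambda\in\mathbb R$ and $\theta_o\in[0,1]$. A diffusion coefficient $\nu$ and a length $\theta_i$ are reduced to this case by rescaling, which multiplies $A$ and $\lambda$ by $\theta_i^2/\nu$ and $B$ by $\theta_i/\nu$.

Let $\mathcal A$ be the operator of (1). Its domain $\mathcal D$ consists of the pairs $(x,z)$ with $z\in H^2(0,1)$ that satisfy the boundary conditions. In the variables $(x,\,z-(1-\theta)Cx)$, it is a perturbation of relative bound zero of a nonpositive self-adjoint operator with compact resolvent. Hence $\mathcal A$ has compact resolvent and generates an analytic semigroup [13, Section 3.2]. The system is exponentially stable if all eigenvalues have negative real part. Otherwise we call it *unstable*.

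Let $L=-\partial_{\theta\theta}-\lambda$ with homogeneous Dirichlet conditions. For $k\ge1$, set

$$
\omega_k=k\pi,\quad \mu_k=\omega_k^2-\lambda,\quad e_k(\theta)=\sqrt2\sin(\omega_k\theta),\quad b_k=\sqrt2\,\omega_k,\quad c_k=e_k'(\theta_o).
$$

Then $Le_k=\mu_ke_k$ and $|c_k|\le b_k$. We write $S_n=\operatorname{span}(e_1,\dots,e_n)$. With $\sigma^2=p-\lambda$, the transfer functions of the PDE are

$$
G(p,\theta)=\frac{\sinh(\sigma(1-\theta))}{\sinh\sigma},\qquad H(p)=-\frac{\sigma\cosh(\sigma(1-\theta_o))}{\sinh\sigma}.
$$

Integration by parts gives $\langle G(p),e_k\rangle=b_k/(p+\mu_k)$. The residues of $G$ and $H$ at $-\mu_k$ are $b_ke_k$ and $b_kc_k$.

### B. Converse Lyapunov condition

Fix $w>0$ and set $\|(x,z)\|_w^2=|x|^2+w\|z\|^2$. A *converse functional* is a bounded real symmetric form $\mathcal V$ on $\mathcal H$ such that

$$
\mathcal V(\mathcal A\xi,\eta)+\mathcal V(\xi,\mathcal A\eta)=-\langle\xi,\eta\rangle_w,\qquad\forall\xi,\eta\in\mathcal D.\tag{2}
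$$

By integration and density, any two trajectories satisfy

$$
\mathcal V(\xi(0),\eta(0))=\int_0^T\langle\xi(t),\eta(t)\rangle_w\,\mathrm dt+\mathcal V(\xi(T),\eta(T)).\tag{3}
$$

A stable system has exactly one converse functional, namely $\int_0^\infty\|\xi(t)\|_w^2\,\mathrm dt$, and it is positive at every nonzero state. If the test functions span $Z\subset L^2(0,1)$, the matrix $\Psi_n^+$ of [4, Corollary 2] represents $\mathcal V$ on $\mathbb R^{n_x}\times Z$.

### C. Optimal order

Fix $\lambda$, $\theta_o$ and $w$. For $M,\kappa>0$, let $\Sigma(M,\kappa)$ be the class of systems (1), of any dimension $n_x$, with $|A|\le M$ and $|B||C|\le\kappa$.

**Definition 1.** A subspace $Z\subset L^2(0,1)$ is *exact* for a class if no unstable system of the class has a converse functional that is positive definite on $\mathbb R^{n_x}\times Z$.

With an exact space, a system of the class is stable if and only if its converse functional exists and $\Psi_n^+\succ0$.

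**Problem 1.** Find the least dimension $n^\star(M,\kappa)$ of a space that is exact for $\Sigma(M,\kappa)$.

The answer will be compared with $K=\#\{k\ge1:\mu_k<M\}$. When $M+\lambda>0$, we have $K=\lceil\frac1\pi\sqrt{M+\lambda}\,\rceil-1$.

## III. Spectral analysis

In this section the system belongs to $\Sigma(M,\kappa)$ with $M\ge2|\lambda|$, and the integer $n\ge 0$ satisfies

$$
n+1\ \ge\ \frac{\sqrt{M+\lambda}}{\pi}+\Gamma(\kappa),\qquad\Gamma(\kappa)=\max\{160\kappa,\ (160\kappa)^{1/3}\}.\tag{4}
$$

### A. A line in the spectral gap

Set $m=\sqrt{M+\lambda}$ and $d=\omega_{n+1}-m>0$, and define

$$
h=\tfrac12\min(d,\pi),\quad\rho=\omega_{n+1}-h,\quad r=\rho^2-\lambda,\quad\delta=\rho-m,\quad\tau=\sin h=|\sin\rho|.
$$

Then $(n+\frac12)\pi\le\rho<\omega_{n+1}$, so that $\mu_k<r$ for $k\le n$ and $\mu_k>r$ for $k>n$. Since $\delta\ge d/2$ and $\tau\ge\min(1,d/\pi)$, condition (4) gives $\tau^2\delta\ge80\pi\kappa$. Hence

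$$
\varepsilon:=\frac{\kappa}{\tau^2\delta}\le\frac1{250}.\tag{5}
$$

From $r-M=\rho^2-m^2$ and $|\lambda|\le M/2$, we also have

$$
r-M\ge\delta\rho,\qquad\tfrac23\rho^2\le r\le2\rho^2,\qquad\mu_k\ge\tfrac23\omega_k^2\quad(k>n).\tag{6}
$$

The next two lemmas are elementary and are proved in Appendices A and B.

**Lemma 1.** If $\operatorname{Re}p=-r$, then $|G(p,\theta)|\le2/\tau$ on $[0,1]$ and $|H(p)|\le2(|p|-M)/(\tau\delta)$.

**Lemma 2.** Let $\phi=(x_\phi,z_\phi)$ be an eigenvector of $\mathcal A$ for an eigenvalue $s$ with $\operatorname{Re}s\ge0$, and let $u_\phi=Cx_\phi$. Then

$$
|s|\le\frac{r+M}2,\qquad|u_\phi|\,\|z_\phi\|_{L^1}\le5\|z_\phi\|^2,\qquad|u_\phi|^2\le6\rho\|z_\phi\|^2 .
$$

### B. Rapidly decaying solutions

Any prescribed high modes can be completed into a state that decays at rate $r$.

**Lemma 3.** For each $f=\sum_{k>n}f_ke_k\in L^2(0,1)$ there is a state $\eta[f]\in\mathcal H$, linear in $f$, whose PDE component is $f+\Lambda f$ with $\Lambda f\in S_n$, and with the following property. Write its trajectory as $(x,\,z^0+z^1)$, where $z^0(t)=\sum_{k>n}f_ke^{-\mu_kt}e_k$, and let $u=Cx$. Then, for all $g\in L^2(0,1)$,

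$$
\|x\|_r\le\frac43|B|\sum_{k>n}\frac{b_k|f_k|}{(\mu_k-M)\sqrt{2(\mu_k-r)}},\tag{7}
$$

$$
\|z^1\|_r\le\frac2\tau\|u\|_r,\qquad\|\langle z^1,g\rangle\|_r\le\frac2\tau\|g\|_{L^1}\|u\|_r,\tag{8}
$$

$$
\|\Lambda f\|^2\le2\rho\|u\|_r^2,\qquad\int_0^\infty\|z^1\|^2\,\mathrm dt\le\frac9{2\rho}\|u\|_r^2.\tag{9}
$$

*Proof:* **Construction.** By the Paley–Wiener theorem, the Laplace transform identifies the functions of finite norm $\|\cdot\|_r$ with the Hardy space of $\Omega=\{\operatorname{Re}p>-r\}$. Let $P_+$ be the orthogonal projection of $L^2(\partial\Omega)$ onto this space.

The functions $G$ and $F(p)=(pI-A)^{-1}BH(p)$ have finitely many poles in $\Omega$ and none on $\partial\Omega$. They are bounded for large $p\in\overline\Omega$. Thus, for $\hat u$ in the Hardy space, $P_+$ acts on $G\hat u$ and $F\hat u$ by subtracting their principal parts in $\Omega$.

Consider the equation

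$$
\hat x=\hat x^0+P_+(FC\hat x),\qquad\hat x^0(p)=\sum_{k>n}\frac{c_kf_k}{p+\mu_k}(-\mu_kI-A)^{-1}B.
$$

By Lemma 1, $|FC|\le2\kappa/(\tau\delta)\le1/4$ on $\partial\Omega$. The equation therefore has a unique solution in the Hardy space, and $\|x\|_r\le\frac43\|x^0\|_r$ gives (7). Put $\hat u=C\hat x$ and

$$
\Lambda f=-\sum_{k\le n}b_k\hat u(-\mu_k)e_k,\qquad\hat z=(p+L)^{-1}(f+\Lambda f)+G\hat u .
$$

The poles at $-\mu_1,\dots,-\mu_n$ cancel, and $\hat z=\hat z^0+\hat z^1$ with $\hat z^1=P_+(G\hat u)$. Lemma 1 then gives (8).

**The pair $(x,z)$ is a trajectory.** By construction, $(p-\partial_{\theta\theta}-\lambda)\hat z=f+\Lambda f$, and $(\hat x,\hat z)$ satisfies the boundary conditions. The function

$$
X(p)=(pI-A)\hat x(p)-B\,\partial_\theta\hat z(p,\theta_o)
$$

is holomorphic in $\Omega$. It is the sum of the constant $\sum_{k>n}c_kf_k(-\mu_kI-A)^{-1}B$ and of

$$
(pI-A)\big(P_+(F\hat u)-F\hat u\big)+B\sum_{k\le n}\frac{b_kc_k\hat u(-\mu_k)}{p+\mu_k}.
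$$

The latter is a proper rational function with no pole outside $\Omega$. Hence $X$ is constant. With $\eta[f]=(X,f+\Lambda f)$, we get $(\hat x,\hat z)=(p-\mathcal A)^{-1}\eta[f]$ for large $\operatorname{Re}p$. So $(x,z)$ is the trajectory issued from $\eta[f]$.

**Proof of (9).** For $k\le n$, the $k$-th coefficient of $z^1$ is

$$
z^1_k(t)=-b_k\int_0^\infty e^{-(r-\mu_k)t'}\,e^{rt'}u(t+t')\,\mathrm dt' .
$$

We have $r-\mu_k\ge\pi\rho\,(n-k+\frac12)$. The Gram matrix of the functions $e^{-(r-\mu_k)t'}$, $k\le n$, therefore has positive entries bounded by $\big(\pi\rho\,((n-j)+(n-k)+1)\big)^{-1}$. The Hilbert matrix $(1/(i+j+1))_{i,j\ge0}$ has norm $\pi$, so this Gram matrix has norm at most $1/\rho$. Since $b_k^2\le2\rho^2$,

$$
\sum_{k\le n}|z_k^1(t)|^2\le2\rho\,e^{-2rt}\|u\|_r^2 .
$$

At $t=0$ this is the first bound in (9). By (6), its time integral is at most $\frac3{2\rho}\|u\|_r^2$.

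For $k>n$, $z_k^1$ is the convolution of $u$ with $b_ke^{-\mu_kt}$. By Young's inequality and (6), these modes contribute at most

$$
\sum_{k>n}\frac{b_k^2}{\mu_k^2}\|u\|_r^2\le\frac92\sum_{k>n}\frac{\|u\|_r^2}{\omega_k^2}\le\frac{9\|u\|_r^2}{\pi^2(n+1)}\le\frac3\rho\|u\|_r^2 .
$$

Adding the two contributions gives the second bound. $\square$

## IV. Lyapunov analysis

### A. Sufficient order

**Theorem 1.** Let $\theta_o\in[0,1]$, $w>0$ and $M\ge2|\lambda|$. If $n$ satisfies (4), then $S_n$ is exact for $\Sigma(M,\kappa)$.

*Proof:* Take an unstable system of the class with a converse functional $\mathcal V$. Let $\phi$ and $s$ be as in Lemma 2, and let $\alpha=\operatorname{Re}s$. Equation (2) gives $2\alpha\mathcal V(\phi)=-\|\phi\|_w^2$, so $\alpha>0$. By Lemma 2, (6) and the Cauchy–Schwarz inequality,

$$
\frac1{2\alpha}\ge\frac1{4\rho^2},\qquad\int_0^\infty e^{\alpha t}\|g(t)\|\,\mathrm dt\le\frac{\|g\|_r}{\sqrt{\delta\rho}}.\tag{10}
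$$

Let $\eta(t)$ be a trajectory with $\|\eta\|_r<\infty$. Apply (3) along a sequence $T\to\infty$ on which $e^{rT}\eta(T)\to0$. Since $\alpha<r$, we obtain

$$
\mathcal V(\phi+\eta(0))=-\frac{\|\phi\|_w^2}{2\alpha}+2\operatorname{Re}\int_0^\infty\langle\eta(t),e^{st}\phi\rangle_w\,\mathrm dt+\int_0^\infty\|\eta(t)\|_w^2\,\mathrm dt.\tag{11}
$$

The right-hand side no longer involves $\mathcal V$. We split it as $V_x+wV_z$, according to the two components of the state.

Let $\phi_k=\langle z_\phi,e_k\rangle$, and choose $\eta(0)=\eta[f]$ with $f=-\sum_{k>n}\phi_ke_k$. The PDE component of $\phi+\eta[f]$ then lies in $S_n$.

**Size of the correction.** Since $(s+\mu_k)\phi_k=b_ku_\phi$, (6) gives $b_k|\phi_k|\le3|u_\phi|$ for $k>n$. The numbers $y_k=\omega_k-\rho$, $k>n$, are $h,h+\pi,\dots$. They satisfy $\mu_k-M\ge\rho(\delta+y_k)$ and $\mu_k-r\ge2\rho y_k$. Moreover, as $\tau\le\min(1,h)$,

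$$
\sum_{k>n}\frac1{(\delta+y_k)\sqrt{y_k}}\le\frac1{2h\sqrt\delta}+\frac1\pi\int_0^\infty\frac{\mathrm dy}{(\delta+y)\sqrt y}\le\frac3{2\tau\sqrt\delta}.
$$

Thus (7) yields $\|x\|_r\le3|B||u_\phi|/(\tau\sqrt\delta\,\rho^{3/2})$. Consequently,

$$
\|x\|_r\le\gamma|x_\phi|,\qquad\|u\|_r\le\gamma|u_\phi|,\qquad\gamma=3\varepsilon\tau\sqrt\delta\,\rho^{-3/2}\le\frac{3\varepsilon}\rho.\tag{12}
$$

**ODE component.** From (10) and (12),

$$
V_x\le\Big(-\frac14+6\varepsilon+9\varepsilon^2\Big)\frac{|x_\phi|^2}{\rho^2}.
$$

**PDE component.** The term $z^0$ need not be small, but its cross term has a favorable sign. For $k>n$ we have $|s|<\mu_k$, hence $\operatorname{Re}\frac1{\mu_k-\bar s}\ge\frac1{2\mu_k}$. Therefore

$$
2\operatorname{Re}\int_0^\infty\langle z^0,e^{st}z_\phi\rangle\,\mathrm dt=-2\sum_{k>n}\operatorname{Re}\frac{|\phi_k|^2}{\mu_k-\bar s}\le-2\int_0^\infty\|z^0\|^2\,\mathrm dt .
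$$

This absorbs the contribution of $z^0$ in $\|z^0+z^1\|^2\le2\|z^0\|^2+2\|z^1\|^2$. Using (8)–(10), (12) and then Lemma 2,

$$
V_z\le-\frac{\|z_\phi\|^2}{4\rho^2}+\frac{4\gamma|u_\phi|\,\|z_\phi\|_{L^1}}{\tau\sqrt{\delta\rho}}+\frac{9\gamma^2|u_\phi|^2}\rho\le\Big(-\frac14+60\varepsilon+486\varepsilon^2\Big)\frac{\|z_\phi\|^2}{\rho^2}.
$$

With (5), the two estimates give

$$
\mathcal V(\phi+\eta[f])\le-\frac{\|\phi\|_w^2}{500\rho^2}.\tag{13}
$$

So $\mathcal V$ is negative at the real part or at the imaginary part of $\phi+\eta[f]$. Both belong to $\mathbb R^{n_x}\times S_n$. $\square$

**Remark 1.** Any space containing $S_n$ is also exact. This covers the family $\{\cos k\pi\theta,\sin k\pi\theta\}_{k\le n}$ considered in [4].

The margin in (13) carries the result over to Legendre polynomials.

**Corollary 1.** Fix $\lambda$, $\theta_o$, $w$, $\beta>0$ and $c_0>1/2$. For all large $M$ and all $N\ge c_0\sqrt M$, the space $Z$ of polynomials of degree less than $N$ is exact for the systems with $|A|\le M$ and $|B|,|C|\le\beta$.

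*Proof:* Take $\kappa=\beta^2$ and the least $n$ satisfying (4). As $M\to\infty$, we have $\rho\sim n\pi\sim\sqrt M$, while $h,\tau,\delta$ stay bounded away from zero. All constants below are independent of $M$ and of the system. By (7) and the Cauchy–Schwarz inequality, $\|x\|_r=O(\rho^{-1/2})\|f\|$ for every $f\perp S_n$. By (8) and (9), both $\|\Lambda f\|$ and the norm $\|\cdot\|_r$ of the trajectory of $\eta[f]$ are $O(1)\|f\|$.

Bernstein's theorem [14, Theorem 8.2] states that a function analytic and bounded by $U$ in the Bernstein ellipse of parameter $e^t$ is approximated on $[-1,1]$, in degree $N-1$, to within $2Ue^{-(N-1)t}/(e^t-1)$. For $e_k$ with $k\le n$, in the variable $2\theta-1$, we may take $U=\sqrt2\exp(\frac{n\pi}2\sinh t)$. Fix $t>0$ with $\sinh t<2c_0t$. Every unit vector of $S_n$ is then within $e^{-c\sqrt M}$ of $Z$, for some $c>0$.

Let $\Pi_n$ and $\Pi_Z$ be the orthogonal projections onto $S_n$ and $Z$. The map $\mathcal J=\Pi_Z(\Pi_n\Pi_Z|_{S_n})^{-1}-I$ sends $S_n$ into $S_n^\perp$. It has norm $O(e^{-c\sqrt M})$, and $g+\mathcal Jg\in Z$ for all $g\in S_n$.

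With $\phi$ and $f$ as in the proof of Theorem 1, solve

$$
f'=\mathcal J\big(\Pi_nz_\phi+\Lambda(f+f')\big)
$$

by contraction. Then $\|f'\|=O(e^{-c\sqrt M})\|\phi\|$, and the PDE component of $\phi+\eta[f+f']$ lies in $Z$. By (10) and (11), adding $f'$ changes the value of $\mathcal V$ by $O(e^{-c\sqrt M})\|\phi\|^2$. By (13), this value stays negative for large $M$. $\square$

### B. Necessary order

We now construct unstable systems that pass the test. The construction starts from a stable loop (1) with controller $(A_c,B_c,C_c)$ of dimension $n_c$ and operator $\mathcal A_c$. We allow $n_c=0$, in which case $\mathcal A_c=-L$. Set

$$
F_c(p)=C_c(pI-A_c)^{-1}B_c,\qquad H_c=\frac H{1-F_cH}.
$$

**Lemma 4.** Assume that $\mathcal A_c$ is stable, $|A_c|<M$ and $|B_c||C_c|<\kappa$. Assume that $\mathcal A_c$ has $J$ distinct algebraically simple eigenvalues $-p_1,\dots,-p_J\in(-M,0)$ that are poles of $H_c$. Let $\dim Z<J-n_c$. Then, for all but finitely many $s\in(0,M)$, some system of $\Sigma(M,\kappa)$ has the eigenvalue $s$ and a unique converse functional, and this functional is positive definite on $\mathbb R^{n_x}\times Z$.

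*Proof:* **A linear form that vanishes on the test space.** Write $\mathcal C(x_c,z)=z'(\theta_o)$. For $s$ outside the spectrum of $\mathcal A_c$, let $\Phi(s)=(x_c,z)$ be the solution of

$$
sx_c=A_cx_c+B_cz'(\theta_o),\quad sz=z''+\lambda z,\quad z(0)=C_cx_c+1,\quad z(1)=0 .
$$

Then $\mathcal C\Phi(s)=H_c(s)$ and $\Phi(s)=\Phi(0)-s(s-\mathcal A_c)^{-1}\Phi(0)$. Write the spectral projection of $\mathcal A_c$ at $-p_j$ as $\xi\mapsto\psi_j(\xi)X_j$. We obtain

$$
\psi_j(\Phi(s))=\frac{p_j\psi_j(\Phi(0))}{s+p_j},\qquad\operatorname*{Res}_{-p_j}H_c=p_j\,\psi_j(\Phi(0))\,\mathcal CX_j .
$$

Since $-p_j$ is a pole of $H_c$, both $\psi_j(\Phi(0))$ and $\mathcal CX_j$ are nonzero.

As $n_c+\dim Z<J$, some nontrivial real combination $\ell=\sum_j\ell_j\psi_j$ vanishes on $\mathbb R^{n_c}\times Z$. The function $s\mapsto\ell(\Phi(s))$ is rational and not identically zero.

Choose $\epsilon>0$ and $M'$ with $\max_jp_j+\epsilon<M'<M-\epsilon$. Take $s\in(0,M)$ such that $\ell(\Phi(s))\ne0$, $s\ne\epsilon$, and $-s$ is not an eigenvalue of $\mathcal A_c$. This excludes finitely many values.

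**The system.** For $\beta>0$ and an integer $q\ge2$, consider the ODE

$$
\begin{aligned}
\dot x_0&=sx_0,\\
\dot x_c&=A_cx_c+B_c\,\partial_\theta z(\theta_o),\\
\dot v_1&=-\epsilon v_1+\beta\big(\partial_\theta z(\theta_o)-\beta H_c(s)x_0\big),\\
\dot v_{i+1}&=-\epsilon v_{i+1}+M'v_i,\qquad1\le i<q,
\end{aligned}\tag{14}
$$

with boundary input $z(t,0)=C_cx_c+\beta x_0$. Its matrices satisfy

$$
|A|\le\max(s,|A_c|,M'+\epsilon)+\beta^2|H_c(s)|,\quad|B|^2=|B_c|^2+\beta^2,\quad|C|^2=|C_c|^2+\beta^2 .
$$

Fix $\beta$ so small that $|A|<M$ and $|B||C|\le\kappa$ for every $q$. From now on, $c$ denotes constants independent of $q$ and of the state.

**Its converse functional.** Let $\xi=(x_c,z)-\beta x_0\Phi(s)$. Then $\dot\xi=\mathcal A_c\xi$ and $\dot v_1=-\epsilon v_1+\beta\mathcal C\xi$. The system is thus the direct sum of $\dot x_0=sx_0$ and a stable cascade in $(\xi,v)$. The number $-s$ is not in the spectrum of this cascade. Solving (2) block by block gives the unique solution

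$$
\mathcal V=E-2\beta x_0\big\langle(s+\mathcal A_c)^{-1}\xi,\Phi(s)\big\rangle_w-\frac{1+\beta^2\|\Phi(s)\|_w^2}{2s}\,x_0^2,\tag{15}
$$

where $E=\int_0^\infty(\|\xi(t)\|_w^2+|v(t)|^2)\,\mathrm dt$. From $(\epsilon-\mathcal A_c)^{-1}\xi=\int_0^\infty e^{-\epsilon t}\xi(t)\,\mathrm dt$, we get

$$
\|(\epsilon-\mathcal A_c)^{-1}\xi\|\le c\sqrt E.\tag{16}
$$

By the resolvent identity, the same bound holds for $(s+\mathcal A_c)^{-1}\xi$. Hence

$$
\mathcal V\ge E-c|x_0|\sqrt E-c\,x_0^2.\tag{17}
$$

**The chain amplifies the slow modes.** We claim that, uniformly in the state,

$$
|\psi_j(\xi)|\le o(1)\sqrt E\qquad\text{as }q\to\infty,\quad j=1,\dots,J.\tag{18}
$$

The operator $R=(p_j+\epsilon)(\epsilon-\mathcal A_c)^{-1}$ is compact and has the simple eigenvalue $1$. Choose a real polynomial $\chi$ with $\chi(1)=1$ such that $\chi(R)$ vanishes on the generalized eigenspaces of the finitely many other eigenvalues of modulus at least one. Then $\chi(R)R^q\to\psi_j(\cdot)X_j$ in operator norm. Since $\mathcal CR$ is bounded, (16) gives

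$$
\mathcal C\chi(R)R^{q+1}\xi=(\mathcal CR)\,\chi(R)R^{q-1}(R\xi)=\psi_j(\xi)\,\mathcal CX_j+o(1)\sqrt E.\tag{19}
$$

Let $g_q$ be the function with Laplace transform $\chi(\zeta)\zeta^{q+1}$, where $\zeta=(p_j+\epsilon)/(p+\epsilon)$. It equals $e^{-\epsilon t}$ times a polynomial divisible by $t^q$, and

$$
\int_0^\infty g_q(t)\xi(t)\,\mathrm dt=\chi(R)R^{q+1}\xi .
$$

On the imaginary axis $|\epsilon-p|=|\epsilon+p|$. By Plancherel's theorem, the $L^2$ norm of $(\epsilon-\partial_t)^qg_q$ is therefore $c\,(p_j+\epsilon)^q$.

For $\xi$ in the domain of $\mathcal A_c$, (14) gives $(\epsilon+\partial_t)^qv_q=\beta(M')^{q-1}\mathcal C\xi(t)$. Multiply by $g_q$ and integrate by parts $q$ times. All boundary terms vanish, whatever the value of $v(0)$. We obtain

$$
|\mathcal C\chi(R)R^{q+1}\xi|=\frac1{\beta(M')^{q-1}}\left|\int_0^\infty v_q\,(\epsilon-\partial_t)^qg_q\,\mathrm dt\right|\le c\Big(\frac{p_j+\epsilon}{M'}\Big)^q\sqrt E .
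$$

This extends to all $\xi$ by density. Since $p_j+\epsilon<M'$ and $\mathcal CX_j\neq0$, comparison with (19) proves (18).

**Conclusion.** On $\mathbb R^{n_x}\times Z$ we have $0=\ell(x_c,z)=\ell(\xi)+\beta x_0\,\ell(\Phi(s))$. By (18), $|x_0|\le o(1)\sqrt E$ there. For large $q$, (17) thus gives $\mathcal V\ge E/2$ on this space. Finally, $E=0$ forces $\xi=0$ and $v=0$, and then $x_0=0$. $\square$

**Theorem 2.** Let $w>0$ and $\kappa>0$.

(i) Let $\lambda<\pi^2$, and let $\theta_o$ be $0$, $1$ or irrational. Then $n^\star(M,\kappa)\ge K$ for every $M>0$.

(ii) Let $\lambda\in\mathbb R$ and $\theta_o=1$. Assume that some controller with $|B_c||C_c|<\kappa$ makes (1) stable. Then $n^\star(M,\kappa)\ge K-O(1)$ as $M\to\infty$.

*Proof:* (i) Apply Lemma 4 with $n_c=0$. The operator $-L$ is stable, and its eigenvalues $-\mu_1,\dots,-\mu_K$ are simple and lie in $(-M,0)$. They are poles of $H$ because $\cos(k\pi\theta_o)\ne0$.

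(ii) Let $|p|>|A_c|$. If the boundary condition at $\theta=0$ is dropped, the solutions of the eigenvalue equations of $\mathcal A_c$ are the multiples of

$$
Y(p)=\Big((pI-A_c)^{-1}B_c,\ -\frac{\sinh(\sigma(1-\theta))}\sigma\Big).
$$

The defect of $Y(p)$ in that boundary condition is $D(p)=-\sinh(\sigma)/\sigma-F_c(p)$, and $H_c=1/D$. A second vector in a Jordan chain would differ from $\partial_pY$ by a multiple of $Y$, which would force $D'(p)=0$. Every simple zero of $D$ is thus an algebraically simple eigenvalue and a pole of $H_c$.

For real $\omega$,

$$
-\omega D(\lambda-\omega^2)=\sin\omega+\omega F_c(\lambda-\omega^2).
$$

The last term and its derivative tend to zero as $\omega\to\infty$. So there is a simple real zero within $\pi/4$ of $k\pi$ for each large $k$. Lemma 4 then applies, for $M>|A_c|$, with $J=K-O(1)$. $\square$

**Remark 2.** The missed instability can be strong, since $s$ may be taken close to $M$. It is also robust. The block computation behind (15) solves (2) boundedly for any bounded right-hand side. By a Neumann series, $\mathcal V$ therefore depends continuously on $A$, and small perturbations of $A$ give further examples. In case (i), adding a small multiple of $v_q$ to $\dot x_0$ makes $A$ an unreduced Hessenberg matrix in the order $(v_1,\dots,v_q,x_0)$. The ODE is then controllable and observable.

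### C. Comparison of the two bounds

Theorems 1 and 2 give the following answer to Problem 1.

**Corollary 2.** Under the assumptions of Theorem 2(i), and for $M\ge2|\lambda|$,

$$
K=\Big\lceil\frac{\sqrt{M+\lambda}}\pi\Big\rceil-1\ \le\ n^\star(M,\kappa)\ \le\ \Big\lceil\frac{\sqrt{M+\lambda}}\pi+\Gamma(\kappa)\Big\rceil-1 .
$$

In particular, $n^\star\in\{K,K+1\}$ if $\kappa\le1/160$. If $M$ is not one of the $\mu_k$, then $n^\star=K$ for all sufficiently small $\kappa$. Under the assumptions of either part of Theorem 2, and for fixed $\kappa$,

$$
n^\star(M,\kappa)=\frac{\sqrt M}\pi+O(1)\qquad\text{as }M\to\infty .
$$

**Remark 3.** In Theorem 2(i), the examples have $|B|=|C|$ as small as desired, so they belong to the class of Corollary 1. In that setting, Legendre polynomials are asymptotically within a factor $\pi/2$ of the best possible family.

## V. Examples

### A. An ODE of dimension one

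The dimension of the ODE (14) depends on $Z$ and may be large. The following example shows that the order needed with Legendre polynomials is already unbounded for $n_x=1$.

**Example 1.** Take $A=a>0$, $B=0$, $C=1$, $\lambda=0$ and $w=1$. This is an unstable instance of [4, Example 1].

Let $\omega=\sqrt a\notin\pi\mathbb N$ and $z_k=\langle z,e_k\rangle$. Inserting $\dot z_k=-\mu_kz_k+b_kx$ in (2) gives

$$
\mathcal V=Px^2+2x\langle Q,z\rangle+\sum_{k\ge1}\frac{z_k^2}{2\mu_k},
$$

$$
P=\frac1{2a}\Big(\frac{\cot\omega}\omega-1-\frac1a\Big),\qquad Q(\theta)=\frac1{2a}\Big(\frac{\sin(\omega(1-\theta))}{\sin\omega}-(1-\theta)\Big).
$$

The series equals $\frac12\|g\|^2$, where $g$ is the primitive of $z$ with zero mean.

Each interval $(j\pi,j\pi+\frac\pi2)$, $j\ge1$, contains a solution of $\cot\omega=3\omega$. For these values, $P\ge1/(2a)$ and $1/|\sin\omega|\le4\omega$. The order-zero condition [4, Corollary 3] thus misses all of them, starting with $a\approx10.5$.

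Now let $z$ be a polynomial of degree less than $N$, with $52N^3<\omega$. Markov's inequality gives $\|z'\|_\infty\le2N^2\|z\|_\infty$. Since $z'$ has at most $N$ monotone pieces, $\|z''\|_{L^1}\le4N^3\|z\|_\infty$. Two integrations by parts then yield

$$
\Big|\int_0^1\sin(\omega(1-\theta))\,z(\theta)\,\mathrm d\theta\Big|\le\frac{2\|z\|_\infty}\omega+\frac{\|z'\|_\infty+\|z''\|_{L^1}}{\omega^2}\le\frac{3\|z\|_\infty}\omega .
$$

Hence $2a|\langle Q,z\rangle|\le13\|z\|_\infty$. The Legendre expansion of $g$ gives $\|g\|_\infty\le(N+1)\|g\|$, so $\|z\|_\infty\le4N^3\|g\|$ by Markov's inequality. Therefore

$$
\mathcal V\ge\frac{x^2}{2a}-\frac{52N^3}a|x|\,\|g\|+\frac12\|g\|^2,
$$

which is positive definite. Along this sequence of values of $a$, Legendre polynomials cannot detect the instability below the order $52^{-1/3}a^{1/6}$.

### B. ODEs of arbitrary dimension

**Example 2.** Take $\lambda=0$, $\theta_o=1$, $M=2000$ and $\kappa=1/400$.

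Here $14<\sqrt M/\pi<14.24$ and $\Gamma(\kappa)<0.74$, so Corollary 2 gives $n^\star=14$. The functions $\sin\pi\theta,\dots,\sin14\pi\theta$ decide the stability of every system of this class that has a converse functional. Any thirteen functions miss an unstable one, whose growth rate can be chosen larger than $1999$.

## VI. Conclusions

For $M\ge2|\lambda|$, the converse Lyapunov condition of [4] is necessary and sufficient at the explicit order (4), whenever the functional exists. Under the assumptions of Theorem 2, no other choice of test functions lowers this order by more than an additive constant. The worst-case order is thus set by the number of diffusion modes with decay rate below the norm bound on the ODE.

Several questions remain open. The constant $160$ has not been optimized, and we have no matching lower bound in $\kappa$. The asymptotic constant for Legendre polynomials is only located between $1/\pi$ and $1/2$. The optimal order for a fixed ODE dimension is also unknown.

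## Appendix A. Proof of Lemma 1

Write $\sigma=\sigma_1+\mathbf i\sigma_2$ with $\sigma_1\ge0$. On the line $\operatorname{Re}p=-r$ we have $\sigma_2^2=\rho^2+\sigma_1^2$, so $0\le|\sigma_2|-\rho\le\sigma_1$. Hence $\tau\le|\sin\sigma_2|+\sigma_1$, and

$$
\tau^2\le2(\sin^2\sigma_2+\sinh^2\sigma_1)=2|\sinh\sigma|^2 .
$$

It follows that $\cosh^2\sigma_1\le1+|\sinh\sigma|^2\le3|\sinh\sigma|^2/\tau^2$. For $y\in[0,1]$, both $|\sinh\sigma y|$ and $|\cosh\sigma y|$ are at most $\cosh\sigma_1$. Thus $|G|\le\sqrt3/\tau$ and $|H|\le\sqrt3|\sigma|/\tau$.

Let $t=|p|/r\ge1$. By (6),

$$
|\sigma|^4=\rho^4+r^2(t^2-1)\le\rho^4(4t^2-3)\le\tfrac43\rho^4t^4,\qquad|p|-M\ge t\delta\rho .
$$

Therefore $|H(p)|/(|p|-M)\le12^{1/4}/(\tau\delta)\le2/(\tau\delta)$. $\square$

## Appendix B. Proof of Lemma 2

Write $s-\lambda=\sigma^2$, with $\sigma=\sigma_1+\mathbf i\sigma_2$ and $\sigma_1\ge0$. We use the inequality $y\coth y\le1+y$ for $y>0$.

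Suppose that $|s|=t(r+M)/2$ with $t\ge1$. Then $|\lambda|\le|s|/2$, so $|\arg(s-\lambda)|\le2\pi/3$ and $\sigma_1\ge|\sigma|/2>0$. Also $|\sigma|^2\le\frac32|s|\le3t\rho^2$. Since $\rho\ge\pi/2$,

$$
|H(s)|\le|\sigma|\coth\sigma_1\le|\sigma|+2\le4t\rho .
$$

The number $s$ is none of the $-\mu_k$. Hence $z_\phi=G(s)u_\phi$, $x_\phi\ne0$ and $(sI-A)x_\phi=BH(s)Cx_\phi$. This gives $t\delta\rho/2\le|s|-M\le4\kappa t\rho$, so $\delta\le8\kappa$, which contradicts (5). The first inequality follows.

It implies $|\sigma|^2\le\frac32r\le3\rho^2$, and so $2\sigma_1+3\le6\rho$. The other two inequalities are homogeneous in $z_\phi$, because $u_\phi=z_\phi(0)$. We may thus take $z_\phi=\sinh(\sigma y)$ with $y=1-\theta$. The case $\sigma=0$, where $z_\phi=y$, is immediate. Set

$$
U^2=\sinh^2\sigma_1+\max_{y\in[0,1]}\sin^2(\sigma_2y).
$$

Since $|z_\phi|^2=\sinh^2(\sigma_1y)+\sin^2(\sigma_2y)$, we have $|z_\phi|\le U$ and $|z_\phi|\le\cosh(\sigma_1y)$. Thus

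$$
|u_\phi|\le U,\qquad\|z_\phi\|_{L^1}\le U\min(1,1/\sigma_1).
$$

Comparing logarithmic derivatives gives $\sinh(\sigma_1y)\ge y^{1+\sigma_1}\sinh\sigma_1$ on $[0,1]$. Moreover, $\int_0^1\sin^2(\sigma_2y)\,\mathrm dy\ge\frac13\max_{[0,1]}\sin^2(\sigma_2y)$. This follows from concavity of the sine if $|\sigma_2|\le\pi/2$, and otherwise from $\frac12-\frac{\sin2\sigma_2}{4\sigma_2}\ge\frac12-\frac1{2\pi}>\frac13$. Consequently,

$$
\|z_\phi\|^2\ge\frac{U^2}{2\sigma_1+3}.
$$

The two inequalities follow from $(2\sigma_1+3)\min(1,1/\sigma_1)\le5$ and $2\sigma_1+3\le6\rho$. $\square$
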